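\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,bm,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calR}{\mathcal R}
\newcommand{\calX}{\mathcal X}
\newcommand{\phibf}{{\bm\phi}}
\newcommand{\psibf}{{\bm\psi}}
\newcommand{\etabf}{{\bm\eta}}
\newcommand{\St}{\mathrm{St}(p,V)}
\newcommand{\rin}{\rho^{\rm in}}
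\newcommand{\out}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[SCF and Newton methods under disorder]{Exponential separation of inexact SCF and Riemannian Newton methods for dilute disordered problems of Kohn--Sham type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper compares the self-consistent field iteration (SCF) with Riemannian optimization for energies of Kohn--Sham type with a convex, short-range repulsion and a Bernoulli disorder potential in up to three dimensions. The results hold at low particle density, with high probability, and for all but a small fraction of the particle numbers. We show that the spectral gap collapses: at every self-consistent aufbau state, an almost extensive number of eigenvalues lies within a stretched exponentially small distance of the Fermi level. If each eigenvalue problem is solved with a small random error in the potential, then SCF without smearing or level shifting needs a number of steps that is exponential in the particle number, for every mixing scheme. A Riemannian Newton method with a trust region reaches the ground state energy up to a small, size-independent error in polynomially many steps. For polylogarithmically small densities, both statements hold with the same polynomially small errors.
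\end{abstract}

\maketitle

\section{Introduction}
Ground states of Kohn--Sham type models minimize an energy over $p$-tuples of orthonormal functions. They are computed by two families of methods. The \emph{self-consistent field iteration} (SCF) freezes the density, occupies the $p$ lowest eigenfunctions of the resulting linear operator, and mixes the new density with earlier ones. \emph{Direct minimization} works on the Stiefel or Grassmann manifold. Altmann, Peterseim, and Stykel~\cite{AltPS23} formulated Riemannian Newton methods in infinite dimensions and proved positivity of the Hessian under a spectral gap assumption. In two of their experiments, a disorder potential and a graphene lattice, SCF stagnates while the Newton method converges. They suggested a missing gap as the cause in the second case. This raises three questions. Does the gap close for typical disordered systems? Can a better mixing scheme repair SCF? Does a Newton method provably succeed on the same problems?

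The standard analysis of SCF starts from a gap; see~\cite{LiuWWY14,BaiLL22}. The closest earlier comparison is due to Canc\`es, Kemlin, and Levitt~\cite{CanKL21}. They show that the local rate of damped SCF deteriorates with the gap, whereas gradient descent does not rely on the aufbau principle. It is also known that fractional occupation numbers obstruct SCF; see~\cite{Can01} and the recent case study~\cite{Hub26}. For a discretized model, convergence of a Riemannian Newton method to critical points was shown in~\cite{ZhaBJ15}. We are not aware of a lower bound that applies to all mixing schemes on typical instances of a random model.

For disorder potentials, localization of low-lying states and the spreading of a repulsive condensate over many wells were studied in~\cite{AltHP20,AltHP22,SeiYZ12}. Disordered fermionic mean-field models were constructed in~\cite{CanLL13}, and localization was proved in~\cite{Duc18} in the presence of a gap at the Fermi level. In chemistry, the preference of convex functionals for fractional charges is known as the delocalization error~\cite{MorCY08}. This is the mechanism that we quantify here.

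To describe the results, consider a cube of $L^d$ cells with a Bernoulli potential and a convex, short-range repulsion. Let $\nu$ be a sufficiently small density, set $t=\log(1/\nu)$ and $N=\nu L^d$, and assume $N\ge t^4$. With probability at least $1-6L^{-2d/3}$, the following holds for all particle numbers $p\le N$ with at most $N/\sqrt t$ exceptions. The constant $c>0$ depends only on $d$.
\begin{enumerate}
\item Every self-consistent aufbau state has at least $N/t$ eigenvalues within $\exp(-\nu^{-c})$ of its Fermi level (Theorem~\ref{th:gap}).
\item Suppose that each SCF step perturbs the potential by independent random errors of size $\sigma\in[\exp(-\nu^{-c}),\nu]$. Then, for every mixing scheme, the squared residual stays above $Nt^{-11}$ for $e^{N/2}$ steps, except with probability $e^{-N/2}$ (Theorem~\ref{th:scf}).
\item A Riemannian trust-region Newton method reaches the minimal energy up to a total error $O(t^{-2/d})$ from every initial guess. The number of steps is polynomial in $N$ and the initial energy, and polynomially small errors are tolerated (Theorem~\ref{th:newton}).
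\end{enumerate}
Corollary~\ref{cor:sep} combines the last two statements under a common error model. The results do not cover the local density approximation, the unscreened Coulomb interaction, or a fixed particle number as $L\to\infty$. The constants are far from optimal.

The model is introduced in Section~\ref{sect:model}. In Section~\ref{sect:quant}, we show that the lowest eigenfunctions of a linear problem put integer charges into the wells of the potential unless many wells are in resonance, and that integer charges cost energy. The consequences for the gap and for SCF are drawn in Section~\ref{sect:scf}. The Newton method is analyzed in Section~\ref{sect:newton}.
\smallskip

\textbf{Notation.}
The $L^2$-norm is denoted by $\|\cdot\|$, and functions are extended by zero outside their domain. Distances in $\R^d$ refer to the maximum norm. Eigenvalues $\lambda_1\le\lambda_2\le\dots$ are counted with multiplicity. Constants $C$ depend only on the model parameters $d,h,\kappa,\beta$ introduced below, and constants $C_d$ only on $d$.

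\section{The Energy Functional and Aufbau States}\label{sect:model}
Let $d\le3$, $L\in\mathbb N$, and $\Omega=(0,L)^d$. We equip $V=[H^1_0(\Omega)]^p$ with the norm given by $\|\phibf\|_V^2=\|\nabla\phibf\|^2+\|\phibf\|^2$. The matrix of the $L^2$-products $(\phi_i,\psi_j)$ is denoted by $\out{\phibf}{\psibf}$, and the Stiefel manifold is $\St=\{\phibf\in V:\out{\phibf}{\phibf}=I_p\}$.

\subsection{Energy and disorder}
Each unit cell of $\Omega$ is an \emph{obstacle} with probability $1/2$, independently of the others. The external potential is $\vartheta=\vartheta_{\rm rand}+\vartheta_1$. Here, $\vartheta_{\rm rand}$ equals a fixed $h>0$ on the obstacles and zero elsewhere, and $\vartheta_1\ge0$ is a small, arbitrary background.

The interaction is given by an even, nonnegative measure $w$ on $\R^d$ of total mass $\kappa\in(0,\infty)$. We assume that $\int e^{-\mathrm iy\cdot x}\,\mathrm dw(x)\ge\kappa/(1+\beta^2|y|^2)$ for some $\beta\ge0$ and all $y\in\R^d$. By Plancherel's theorem, the inner product $(f,g)_w=\int(w*f)\,g$ satisfies
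\begin{equation}\label{eq:w}
\|f\|_w^2\le\kappa\|f\|^2,\quad
\|w*f\|^2\le\kappa\|f\|_w^2,\quad
\Big|\int gf\,\Big|^2\le\frac{\|g\|^2+\beta^2\|\nabla g\|^2}{\kappa}\,\|f\|_w^2.
\end{equation}
With the density $\rho(\phibf)=\phibf\cdot\phibf$, we consider
\[
\calE(\phibf)=\frac12\int_\Omega|\nabla\phibf|^2+\int_\Omega\vartheta\,\rho(\phibf)+\frac14\,\|\rho(\phibf)\|_w^2,
\qquad E_{\min}(p)=\inf_{\St}\calE.
\]

\begin{example}[Contact interaction]
If $w$ is a point mass at the origin, then $\calE$ is the functional of~\cite{AltPS23} with the nonlinearity $\varGamma(\rho)=\frac12\kappa\rho^2$. After rescaling the cells to unit size, the disorder potential used there has the above form, and its harmonic part becomes a background of size $O(L^{-2})$.
\end{example}

\begin{example}[Screened Hartree model]
If $w$ is the kernel of $\kappa(1-\beta^2\Delta)^{-1}$ with $\beta>0$, then $\calE$ is the reduced Hartree--Fock energy with Yukawa interaction and integer occupation numbers.
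\end{example}

The following assumption is in force throughout the paper.

\begin{assumption}[Dilute regime]\label{ass}
We have $0<\nu\le\nu_0$, where $\nu_0=\nu_0(d,h,\kappa,\beta)$ is sufficiently small. With $t=\log(1/\nu)$ and $N=\nu L^d$, it holds that $N\ge t^4$, $1\le p\le N$, and $0\le\vartheta_1\le t^{-3}$.
\end{assumption}

We decrease $\nu_0$ finitely many times without further mention.

\subsection{Connection to density operators}
For real $q\ge0$, let $\calK_q$ be the convex set of self-adjoint operators $0\le P\le1$ on $L^2(\Omega)$ with trace $q$ and finite Dirichlet kinetic energy. Let $\rho_P$ denote the density of $P$, and let $A=-\Delta+2\vartheta$ with Dirichlet conditions. We set
\[
\calE(P)=\tfrac12\tr(AP)+\tfrac14\|\rho_P\|_w^2,\qquad e(q)=\inf_{\calK_q}\calE .
\]
The function $e$ is nonnegative and convex with $e(0)=0$. Identifying $\phibf$ with the orthogonal projection onto its span, we have $e(p)\le E_{\min}(p)$.

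For $U\in L^2(\Omega)$, let $A_U=A+U$, and let $a_U$ be its bilinear form. The \emph{Fermi level} is $\mu=\frac12(\lambda_p(A_U)+\lambda_{p+1}(A_U))$. An \emph{aufbau state} for $U$ is a minimizer of $\tr(A_UP)$ over $\calK_p$. Equivalently, $P\in\calK_p$ and
\[
\mathbf 1_{(-\infty,\mu)}(A_U)\le P\le\mathbf 1_{(-\infty,\mu]}(A_U).
\]
The state is \emph{self-consistent} if $U=w*\rho_P$. The fixed points of SCF are self-consistent aufbau states. So are the minimizers of $\calE$ over $\calK_p$, which exist by the direct method.

\begin{lemma}\label{lem:res}
Let $\rin\in L^2(\Omega)$ and $\|\xi\|_{L^\infty}\le\sigma$. Then every aufbau state $P$ for $w*\rin+\xi$ satisfies
$\calE(P)\le e(p)+\frac14\|\rho_P-\rin\|_w^2+\sigma p$.
\end{lemma}

\begin{proof}
Let $P'\in\calK_p$ and $f=\rho_{P'}-\rho_P$. The aufbau property gives $\tr(A(P'-P))\ge-(\rin,f)_w-2\sigma p$. Hence,
\[
\calE(P')-\calE(P)\ge\tfrac12(\rho_P-\rin,f)_w+\tfrac14\|f\|_w^2-\sigma p
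\ge-\tfrac14\|\rho_P-\rin\|_w^2-\sigma p.\qedhere
\]
\end{proof}

\section{Quantization of Charges in a Disorder Potential}\label{sect:quant}
In this section, we describe the geometry of a typical potential and derive the main estimate on aufbau states. The first two subsections adapt standard arguments for Lifshitz tails~\cite{KirM83} and for exponential decay~\cite{Agm82}.

\subsection{Wells and clusters}
Let $\theta=10^{-7}$, $K=12/\theta$, and $c=\theta/(3d)$. We use the scales
\[
\ell=\big\lfloor(t/3)^{1/d}\big\rfloor,\quad
r=\lfloor\ell/70\rfloor,\quad
R=\big\lceil\nu^{-\theta/(2d)}\big\rceil,\quad
\Theta=\frac1{9r^2},\quad
\delta=e^{-R\sqrt\Theta/8}.
\]
Here, $\Theta$ is the energy scale of one particle and $\delta$ controls the tunneling. We have
\begin{equation}\label{eq:scales}
t^{-2}\le\Theta\le C_d\,t^{-2/d},\quad
\frac{d\pi^2}{\ell^2}\le\frac{\Theta}{16},\quad
r^d\ge8\theta t,\quad
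\delta\le\exp(-8\nu^{-c}).
\end{equation}
In particular, $t^{-3}=o(\Theta)$ as $\nu\to0$, and $\delta$ is smaller than any fixed power of $\nu$.

Partition $\Omega$ into boxes with integer corners and side lengths in $[r,2r]$. A box is a \emph{well} if fewer than a quarter of its cells are obstacles. We join two wells if their distance is at most $10R$ and call the connected components \emph{clusters}. A cluster is \emph{small} if it has at most $K$ wells.

\begin{lemma}\label{lem:geom}
With probability at least $1-6L^{-2d/3}$, the following holds.
\begin{enumerate}
\item[\rm(a)] There are at least $\nu^{-2/3}N$ disjoint obstacle-free cubes of side $\ell$ with integer corners.
\item[\rm(b)] At most $\nu N$ wells lie in clusters that are not small.
\end{enumerate}
\end{lemma}

\begin{proof}
Among $\lfloor L/\ell\rfloor^d$ disjoint cubes, each is obstacle-free with probability $2^{-\ell^d}\ge\nu^{1/4}$. The number of such cubes is binomial with mean at least $2\nu^{1/3}L^d$. By Chebyshev's inequality and $\nu\ge L^{-d}$, property (a) fails with probability at most $2L^{-2d/3}$.

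By Hoeffding's inequality, a box is a well with probability at most $e^{-r^d/8}\le\nu^\theta$. Whether a given box lies in a cluster of more than $K$ wells is determined by the boxes within distance $11KR$, and this event requires $K$ further wells among them. Its probability is thus at most $(C_dR^d\nu^\theta)^K\le(C_d\nu^{\theta/2})^K\le\nu^5$. Each of these events is independent of all but $C_dR^d\le\nu^{-1}$ of them. Hence, the number of wells in question has mean at most $\nu^5L^d$ and variance at most $\nu^4L^d$. It exceeds $\nu^2L^d=\nu N$ with probability at most $4L^{-d}$.
\end{proof}

We call $\vartheta$ \emph{typical} if (a) and (b) hold. From now on, such a potential is fixed.

Let $\Pi$ be the orthogonal projection onto the span of the indicator functions of the wells. Then
\begin{equation}\label{eq:poinc}
a_0(v,v)\ge\Theta\,\big(\|v\|^2-\|\Pi v\|^2\big)\qquad\text{for all }v\in H^1_0(\Omega).
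\end{equation}
Indeed, on each box, the Poincar\'e inequality gives $\|v-\bar v\|^2\le r^2\|\nabla v\|^2$, where $\bar v$ is the mean value. This suffices on a well. On any other box, with obstacle set $O$, we have $\|\bar v\|^2\le4\|\bar v\|_{L^2(O)}^2\le8\|v\|^2_{L^2(O)}+8\|v-\bar v\|^2$. Thus, $\|v\|^2\le9r^2\|\nabla v\|^2+8\|v\|^2_{L^2(O)}$ on this box, and it remains to use $8\Theta\le2h$.

Let $s_1,\dots,s_M$ be the normalized first Dirichlet eigenfunctions of the cubes in Lemma~\ref{lem:geom}(a). They satisfy
\begin{equation}\label{eq:trial}
a_0(s_m,s_m)\le\Theta/16+2t^{-3},\qquad s_m^2\le1.
\end{equation}
Occupying each of them with weight $2N/M$ gives $e(2N)\le N(\Theta/16+2t^{-3})+\kappa N^2/M\le N\Theta/8$. By convexity, $e$ and its right derivative $e'$ therefore satisfy
\begin{equation}\label{eq:slope}
0\le e(q)\le N\Theta/8,\qquad 0\le e'(q)\le\Theta/8\qquad\text{for }0\le q\le N.
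\end{equation}

\subsection{Admissible potentials}
Mixing schemes may produce input densities that take negative values. To cover them, we set $\calD=\{\rho\in L^2(\Omega):\rho\ge0,\ \int\rho\le N\}$ and call a potential \emph{admissible} if it is given in the form
\begin{equation}\label{eq:adm}
U=w*\rho_0+w*f+\xi,\qquad\rho_0\in\calD,\quad\|f\|_w^2\le Nt^{-11},\quad\|\xi\|_{L^\infty}\le\nu.
\end{equation}
A union $Q$ of cells is \emph{perturbed} if $\|w*f\|_{L^2(Q)}>t^{-3}$. By~\eqref{eq:w}, any disjoint family contains at most $\kappa Nt^{-5}$ perturbed sets. If $Q$ is not perturbed, then the embedding $H^1\subset L^4$ on each cell gives
\begin{equation}\label{eq:pert}
\int_Q|w*f+\xi|\,v^2\le Ct^{-3}\|v\|^2_{H^1(Q)}.
\end{equation}
Let $S$ be the union of all wells and all perturbed boxes, and let $D(x)=\dist(x,S)$.

\begin{lemma}\label{lem:adm}
Let $U$ be admissible.
\begin{enumerate}
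\item[\rm(a)] It holds that $\lambda_{2p}(A_U)\le\Theta/10$.
\item[\rm(b)] If $v\in H^1_0(\Omega)$ vanishes on the perturbed boxes, then
\[
a_U(v,v)\ge\tfrac1{16}\|\nabla v\|^2+\tfrac38\Theta\|v\|^2-\tfrac12\Theta\|\Pi v\|^2.
\]
\item[\rm(c)] Let $u$ be a normalized Dirichlet eigenfunction of $A_U$ on an open subset of $\Omega$, with eigenvalue at most $\Theta/8$. Then every Lipschitz function $G$ that vanishes on the perturbed boxes satisfies
\begin{equation}\label{eq:cacc}
\tfrac1{16}\|\nabla(Gu)\|^2+\tfrac14\Theta\|Gu\|^2\le\int|\nabla G|^2u^2+\tfrac12\Theta\|\Pi Gu\|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:decay}
\int_{\{D>R\}}\big(u^2+|\nabla u|^2\big)\le2\delta^4.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\int w*\rho_0\le\kappa N$, the integral of $w*\rho_0$ exceeds $\nu^{1/3}$ on at most $\kappa\nu^{-1/3}N$ of the obstacle-free cubes. We discard these cubes and the perturbed ones. At least $2N$ cubes remain, and for them \eqref{eq:trial} and \eqref{eq:pert} give $a_U(s_m,s_m)\le\Theta/16+\nu^{1/3}+Ct^{-3}\le\Theta/10$. As the cubes are disjoint, the min-max principle proves the claim.

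(b) Since $w*\rho_0\ge0$, estimate~\eqref{eq:pert} yields $a_U(v,v)\ge\frac12a_0(v,v)-\frac1{16}\Theta\|v\|^2$. Now split $\frac12=\frac1{16}+\frac7{16}$ and apply~\eqref{eq:poinc} to the second part.

(c) Let $\lambda$ be the eigenvalue. Testing the equation with $G^2u$ gives $a_U(Gu,Gu)-\lambda\|Gu\|^2=\int|\nabla G|^2u^2$, so that \eqref{eq:cacc} follows from (b). Choose $G=e^{\alpha\min(D,R)}-1$ with $\alpha=\sqrt\Theta/4$. Then $\Pi Gu=0$ and $|\nabla G|^2\le\frac18\Theta(G^2+1)$. Hence, $\|Gu\|^2\le1$ and $\|\nabla(Gu)\|^2\le2\Theta$. Since $G=\delta^{-2}-1$ on $\{D>R\}$, this proves~\eqref{eq:decay}.
\end{proof}

We index the small clusters by $j\in J$, where $0\notin J$, and write $S_j$ for the union of the wells of cluster $j$. A small cluster is \emph{clean} if its distance to every perturbed box exceeds $4R$. For a clean cluster, let $A_U^j$ be the operator $A_U$ on $\Omega_j=\{x\in\Omega:\dist(x,S_j)<2R\}$ with Dirichlet conditions. By Lemma~\ref{lem:adm}(b), this operator is bounded below by $-\Theta/8$ and has at most $K$ eigenvalues below $3\Theta/8$. A clean cluster is \emph{resonant} if $A_U^j$ has an eigenvalue in $[\mu-\delta,\mu+\delta]$, where $\mu$ is the Fermi level of $A_U$. Note that $\mu+\delta\le\Theta/8$ by Lemma~\ref{lem:adm}(a).

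Let $S_0$ be the union of the boxes of $S$ that do not belong to clean clusters. A perturbed box lies within distance $4R$ of at most one cluster. Together with Lemma~\ref{lem:geom}(b), this shows that $S_0$ consists of at most $CNt^{-5}$ boxes.

For clean $j$ and for $j=0$, we choose smooth cut-off functions $0\le\chi_j\le1$ with $|\nabla\chi_j|,|\Delta\chi_j|\le1$ that equal one on $\{\dist(\cdot,S_j)\le R\}$ and are supported in $\{\dist(\cdot,S_j)<2R\}$. Their supports are disjoint, and $D=\dist(\cdot,S_j)$ on the support of $\chi_j$. For $u$ as in Lemma~\ref{lem:adm}(c), the commutators $[\Delta,\chi_j]u=2\nabla\chi_j\cdot\nabla u+u\Delta\chi_j$ thus satisfy
\begin{equation}\label{eq:comm}
\sum\nolimits_j\big\|[\Delta,\chi_j]u\big\|^2\le10\,\delta^4.
\end{equation}

\subsection{Quantized states}
We measure the charge of a small cluster with the function
\[
g_j=\big(1-\dist(\cdot,S_j)^2/b^2\big)_+,\qquad b^2=32K/\Theta.
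\]
For $j\in J$, these functions have disjoint supports and do not depend on $U$. Note that $b\le C_dr\le R$. If $g$ is a sum of $m$ of them, then \eqref{eq:w} gives
\begin{equation}\label{eq:cap}
\Big|\int gf\,\Big|^2\le\frac m\Upsilon\,\|f\|_w^2,\qquad
\Upsilon=\frac{\kappa}{2K(2r+2b)^d}\ge\frac{\kappa}{C_d\,t},
\end{equation}
for all $f\in L^2(\Omega)$. The same bound holds for $g=g_0$ if $m$ is the number of boxes in $S_0$.

Set $Z=N/t$. We call $P\in\calK_p$ \emph{quantized} if there are integers $n_j$, $j\in J$, such that
\begin{equation}\label{eq:quant}
\Big|\sum_{j\in J}n_j-p\Big|\le Z,\qquad
\sum_{j\in J}\Big(\Big|\int g_j\rho_P-n_j\Big|-\frac14\Big)_+\le Z.
\end{equation}

\begin{lemma}\label{lem:quant}
Let $P$ be an aufbau state for an admissible potential, with $\|\rho_P\|_w^2\le N$. If at most $Z$ clusters are resonant, then $P$ is quantized.
\end{lemma}

\begin{proof}
Write $P=\sum_io_i\,(u_i,\cdot)\,u_i$ with $0\le o_i\le1$, $\sum_io_i=p$, and orthonormal eigenfunctions $u_i$ whose eigenvalues satisfy $\lambda_i\le\mu$. For clean $j$ and for $j=0$, let $q_j=\int\chi_j^2\rho_P$, and let $T_j$ be the integral of $\rho_P$ over $\{D>R\}\cap\operatorname{supp}\chi_j$. By~\eqref{eq:decay},
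\begin{equation}\label{eq:tails}
\sum\nolimits_jT_j\le2N\delta^4,\qquad0\le p-\sum\nolimits_jq_j\le2N\delta^4.
\end{equation}

We first compare $q_j$ with $\int g_j\rho_P$. Apply \eqref{eq:cacc} to $u_i$ with $G=\min(D/b,1)\chi_j$ and sum with the weights $o_i$. Since $G$ vanishes on $S$ and $G^2=\chi_j^2-g_j$, we obtain
\begin{equation}\label{eq:core}
0\le q_j-\int g_j\rho_P\le\frac4\Theta\Big(\frac{q_j}{b^2}+T_j\Big)=\frac{q_j}{8K}+\frac{4T_j}{\Theta}.
\end{equation}
For clean $j$, we may also take $G=\chi_j$. As $\sum_io_i\|\Pi\chi_ju_i\|^2\le K$, this gives $q_j\le2K+4T_j/\Theta$. Hence,
\begin{equation}\label{eq:quarter}
0\le q_j-\int g_j\rho_P\le\frac14+\frac{5T_j}\Theta\qquad\text{for clean }j.
\end{equation}
For $j=0$, estimates \eqref{eq:core} and \eqref{eq:cap} yield
\begin{equation}\label{eq:rest}
q_0\le2\int g_0\rho_P+\frac{8T_0}\Theta\le C\,(Nt^{-4})^{1/2}\|\rho_P\|_w+\frac{8T_0}\Theta\le CNt^{-2}.
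\end{equation}

Next, let $j$ be clean and not resonant. Let $Q_j$ be the spectral projection of $A_U^j$ for $(-\infty,\mu]$, and let $n_j\le K$ be its rank. We have $(A_U^j-\lambda_i)\chi_ju_i=-[\Delta,\chi_j]u_i$, and $A_U^j-\lambda_i\ge\delta$ on the range of $1-Q_j$. Therefore,
\[
\|(1-Q_j)\chi_ju_i\|\le\delta^{-1}\big\|[\Delta,\chi_j]u_i\big\|.
\]
Conversely, let $v$ be a normalized eigenfunction of $A_U^j$ in the range of $Q_j$. Its eigenvalue lies below $\mu-\delta$. The same argument for $A_U$, combined with \eqref{eq:comm}, gives $\|\mathbf 1_{[\mu,\infty)}(A_U)\chi_jv\|^2\le10\delta^2$. Moreover, $\|\chi_jv\|^2\ge1-2\delta^4$ by~\eqref{eq:decay}. Since $P$ is an aufbau state, it follows that $1-12\delta^2\le(\chi_jv,P\chi_jv)\le1$. With $v$ running through an orthonormal eigenbasis of the range of $Q_j$, we have
\[
q_j=\sum\nolimits_v(\chi_jv,P\chi_jv)+\sum\nolimits_io_i\,\|(1-Q_j)\chi_ju_i\|^2.
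\]
Summing over all clean, nonresonant clusters and using~\eqref{eq:comm}, we conclude that
\[
\sum\nolimits_j|q_j-n_j|\le12KL^d\delta^2+10N\delta^2\le\nu N.
\]

For resonant $j$, let $n_j$ be an integer closest to $q_j$. These clusters add at most $Z/2$ to the last sum. For small clusters that are not clean, let $n_j=0$. Their charges $\int g_j\rho_P$ add up to at most $q_0$. By \eqref{eq:tails}, \eqref{eq:quarter}, and \eqref{eq:rest}, both left-hand sides in \eqref{eq:quant} are at most $Z/2+CNt^{-2}\le Z$.
\end{proof}

We now show that quantized states are rarely close to optimal. The reason is that raising the charge of a cluster by one costs an amount of order $\Upsilon$ in the chemical potential $e'$, whose total variation is at most $\Theta/8$.

\begin{proposition}[Exceptional particle numbers]\label{prop:exc}
For a typical potential, let $\calX$ be the set of integers $p\in[1,N]$ for which some quantized $P\in\calK_p$ satisfies
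\begin{equation}\label{eq:near}
\calE(P)\le e(p)+2Nt^{-3}.
\end{equation}
Then $\calX$ has at most $N/\sqrt t$ elements. If $d=1$, or if $d=2$ and $\kappa$ exceeds an absolute constant, then $\calX\subset[1,10N/t)$.
\end{proposition}

\begin{proof}
The state $P=0$ is quantized and satisfies \eqref{eq:near} with $p=0$. Let $p,p'\in\calX\cup\{0\}$ with $p'-p\ge10Z$, and let $P,P'$ and $n_j,n_j'$ be corresponding states and integers. Set $J'=\{j:n_j'>n_j\}$ and $m=\sum_{j\in J'}(n_j'-n_j)$. Then $|J'|\le m$ and $m\ge p'-p-2Z\ge\frac45(p'-p)\ge8Z$. By~\eqref{eq:quant},
\[
\sum_{j\in J'}\int g_j(\rho_{P'}-\rho_P)\ge m-\frac{|J'|}2-2Z\ge\frac m4.
\]
Thus, \eqref{eq:cap} gives $\|\rho_{P'}-\rho_P\|_w^2\ge\Upsilon m/16\ge\Upsilon(p'-p)/20$. The midpoint of the two states satisfies
\[
2\,\calE\big(\tfrac12(P+P')\big)=\calE(P)+\calE(P')-\tfrac18\|\rho_{P'}-\rho_P\|_w^2.
\]
Since $\Upsilon(p'-p)\ge Nt^{-2}/C$, we obtain
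\[
e(p)+e(p')-2e\Big(\frac{p+p'}2\Big)\ge\frac{\Upsilon(p'-p)}{160}-4Nt^{-3}\ge\frac{\Upsilon(p'-p)}{320}.
\]
By convexity, the left-hand side is at most $\frac12(p'-p)(e'(p')-e'(p))$. Hence, $e'(p')-e'(p)\ge\Upsilon/160$.

Starting from $p_0=0$, let $p_{i+1}$ be the smallest element of $\calX$ that is at least $p_i+10Z$. By~\eqref{eq:slope}, this construction ends after at most $20\Theta/\Upsilon\le C_d\,t^{1-2/d}/\kappa$ steps. The intervals $[p_i,p_i+10Z)$ cover $\calX$, so that $|\calX|\le Ct^{1/3}Z\le N/\sqrt t$. In the two special cases, we have $20\Theta/\Upsilon<1$, and only the first interval occurs.
\end{proof}

The results of this section combine as follows.

\begin{proposition}\label{prop:key}
Let $\vartheta$ be typical and $p\notin\calX$. If an aufbau state $P$ for an admissible potential satisfies~\eqref{eq:near}, then more than $Z$ clusters are resonant.
\end{proposition}

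\begin{proof}
By \eqref{eq:slope} and \eqref{eq:near}, we have $\|\rho_P\|_w^2\le4\calE(P)\le N$. Since $p\notin\calX$, the state $P$ is not quantized. The claim follows from Lemma~\ref{lem:quant}.
\end{proof}

\section{The Spectral Gap and the Self-consistent Field Iteration}\label{sect:scf}
We apply Proposition~\ref{prop:key} first to self-consistent states and then to the iterates of SCF.

\begin{theorem}[Collapse of the gap]\label{th:gap}
Let Assumption~\ref{ass} hold, let $\vartheta$ be typical, and let $p\notin\calX$. Then, for every self-consistent aufbau state $P\in\calK_p$, the operator $A+w*\rho_P$ has at least $N/t$ eigenvalues within distance $\exp(-\nu^{-c})$ of its Fermi level, and
\[
\lambda_{p+1}-\lambda_p\le\exp(-\nu^{-c}).
\]
In particular, every minimizer of $\calE$ on $\St$ either fails to span eigenfunctions for the $p$ lowest eigenvalues or has such an accumulation of eigenvalues.
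\end{theorem}

\begin{proof}
The potential $U=w*\rho_P$ is admissible, and $\calE(P)=e(p)$ by Lemma~\ref{lem:res}. Hence, more than $Z$ clusters are resonant. For each of them, let $v_j$ be a normalized eigenfunction of $A_U^j$ with eigenvalue in $[\mu-\delta,\mu+\delta]$. By \eqref{eq:decay} and \eqref{eq:comm},
\[
\|(A_U-\mu)\chi_jv_j\|\le\delta+\sqrt{10}\,\delta^2\le2\delta\,\|\chi_jv_j\|.
\]
As the supports are disjoint, $\|(A_U-\mu)v\|\le2\delta\|v\|$ holds on the span of the functions $\chi_jv_j$. Thus, $A_U$ has more than $Z$ eigenvalues in $[\mu-2\delta,\mu+2\delta]$. Since $\mu$ is the midpoint of $[\lambda_p,\lambda_{p+1}]$, the gap is at most $4\delta$. It remains to use~\eqref{eq:scales}.
\end{proof}

We now specify the class of iterations. In step $k=1,2,\dots$, an \emph{inexact SCF method with error level $\sigma$} proceeds as follows.
\begin{enumerate}
\item It chooses an input $\rin_k\in L^2(\Omega)$ by any measurable, possibly randomized rule, which may use $\vartheta$ and all earlier steps.
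\item An error $\xi_k$ is drawn. Its values on the unit cells are uniformly distributed in $[-\sigma,\sigma]$ and are independent of each other, of $\rin_k$, and of the past.
\item The output $\phibf_k\in\St$ consists of eigenfunctions for the $p$ lowest eigenvalues of $A+w*\rin_k+\xi_k$.
\end{enumerate}
The potential $\xi_k$ models a backward error of the eigenvalue solver. The class includes simple and optimal damping as well as Anderson, Pulay, and Broyden mixing with any preconditioner.

\begin{theorem}[Lower bound for all mixing schemes]\label{th:scf}
Let Assumption~\ref{ass} hold, let $\vartheta$ be typical, and let $p\notin\calX$. Consider an inexact SCF method with $\exp(-\nu^{-c})\le\sigma\le\nu$. Then, with probability at least $1-e^{-N/2}$, every step $k\le e^{N/2}$ satisfies
\begin{equation}\label{eq:scfres}
\|\rho(\phibf_k)-\rin_k\|_w^2\ge Nt^{-11}.
\end{equation}
On the same event, every such step with $\rin_k\in\calD$ also satisfies
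\begin{equation}\label{eq:scfen}
\calE(\phibf_k)>e(p)+2Nt^{-3}.
\end{equation}
\end{theorem}

\begin{proof}
By conditioning and a union bound, it suffices to fix the input $\rin$ and to show that a single step violates the claims with probability at most $e^{-N}$. If $\|\rin-\rho\|_w^2\ge Nt^{-11}$ for all $\rho\in\calD$, there is nothing to prove, because the output density lies in $\calD$. Otherwise, we fix a decomposition $\rin=\rho_0+f$ as in~\eqref{eq:adm}. Then $U=w*\rin+\xi$ is admissible, and the set of clean clusters does not depend on $\xi$.

We estimate the probability of resonances by a shift argument, as in Stollmann's proof of the Wegner estimate~\cite{Sto00}. Let $\lambda(\xi)$ be the $i$th eigenvalue of $A_U^j$ for some $i\le K$. It depends only on the values of $\xi$ on the at most $K(5R)^d\le\nu^{-1}$ cells of $\Omega_j$. Adding $s>0$ to all these values increases $\lambda$ by $s$ and changes their joint law by at most $s/(2\nu\sigma)$ in total variation. Hence, $\lambda(\xi)$ lies in a given interval $(x,x+s]$ with probability at most $s/(2\nu\sigma)$. Since $\sigma\ge\delta^{1/8}$, the probability that one of the $K$ lowest eigenvalues of $A_U^j$ lies in $(x,x+3\delta]$ is at most $\nu\delta^{1/2}$.

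These events are independent for different clusters, and there are at most $L^d$ clusters. With $z=\lfloor Z\rfloor+1$, the probability that more than $Z$ of them occur is therefore at most
\[
\binom{L^d}{z}\big(\nu\delta^{1/2}\big)^z\le\big(3t\,\delta^{1/2}\big)^z\le\delta^{Z/3}.
\]
If some cluster is resonant, then $|\mu|\le1$. In this case, $[\mu-\delta,\mu+\delta]$ is contained in one of at most $3/\delta$ fixed intervals $(x,x+3\delta]$. Moreover, only the $K$ lowest eigenvalues of $A_U^j$ can cause a resonance. Consequently, more than $Z$ clusters are resonant with probability at most $3\delta^{Z/3-1}\le\delta^{Z/6}\le e^{-N}$. Here, we used $Z\ge t^3$ and $\log(1/\delta)\ge6t$.

Outside this event, Proposition~\ref{prop:key} gives~\eqref{eq:scfen}. By Lemma~\ref{lem:res}, the squared residual is then at least $4(2Nt^{-3}-\sigma N)\ge Nt^{-11}$.
\end{proof}

\begin{remark}[Scope of the lower bound]
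The errors per particle in \eqref{eq:scfres} and \eqref{eq:scfen} are negative powers of $\log(1/\nu)$, whereas $\sigma$ may be as small as $\exp(-\nu^{-c})$. The iteration thus stagnates far above the level of the perturbations. The theorem concerns the residual and the computed orbitals. It does not prevent an average of many outputs from approximating a relaxed minimizer, as in the optimal damping algorithm~\cite{Can01}. Smearing and level shifting change the third step of the iteration and are not covered.
\end{remark}

\section{A Riemannian Newton Method}\label{sect:newton}
In this section, we show that direct minimization reaches almost optimal orbitals in spite of Theorem~\ref{th:gap}. As in~\cite{AltPS23}, tangent vectors of the Grassmann manifold are represented in the horizontal space $\calH_\phibf=\{\etabf\in V:\out{\phibf}{\etabf}=0\}$, and we use the polar retraction $\calR(\phibf,\etabf)=(\phibf+\etabf)(I_p+\out{\etabf}{\etabf})^{-1/2}$.

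Let $U=w*\rho(\phibf)$, and let $\Lambda$ be the matrix with entries $a_U(\phi_i,\phi_j)$. We extend $a_U$ to $V$ by summing over the components. The Riemannian gradient and Hessian then correspond to the forms
\[
\mathfrak g(\etabf)=a_U(\phibf,\etabf),\qquad
\mathfrak h(\etabf)=a_U(\etabf,\etabf)-(\etabf\Lambda,\etabf)+2\,\|\phibf\cdot\etabf\|_w^2,
\qquad\etabf\in\calH_\phibf.
\]

The next lemma bounds the total energy error at a second-order critical point by a single eigenvalue. It only uses that $\vartheta$ is nonnegative. The test directions exchange an occupied and a virtual orbital, as in~\cite{BacLLS94}. Approximate optimality of second-order critical points, combined with a trust-region method, was used for low-rank semidefinite programs in~\cite{MeiMMO17}.

\begin{lemma}\label{lem:cert}
Let $\phibf\in\St$ and $B>0$ with $p+4\calE(\phibf)\le B^2$. Suppose that $|\mathfrak g(\etabf)|\le\varepsilon_1\|\etabf\|_V$ and $\mathfrak h(\etabf)\ge-\varepsilon_2\|\etabf\|_V^2$ on $\calH_\phibf$, where $\varepsilon_1,\varepsilon_2\ge0$. Then
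\[
\calE(\phibf)-e(p)\le\lambda_{2p}(A_U)+2\varepsilon_1B+\tfrac12\varepsilon_2B^2.
\]
\end{lemma}

\begin{proof}
Convexity of $\calE$ on $\calK_p$ gives
\begin{equation}\label{eq:dual}
2\big(\calE(\phibf)-e(p)\big)\le\tr\Lambda-\sum_{i\le p}\lambda_i(A_U).
\end{equation}
After an orthogonal transformation of $\phibf$, the matrix $\Lambda$ is diagonal with entries $x_1\ge\dots\ge x_p\ge0$. Note that $p+\tr\Lambda\le B^2$. Let $y_1\le y_2\le\dots$ be the eigenvalues of the form $a_U$ on the orthogonal complement of the span of $\phibf$, with normalized eigenfunctions $v_l$. By the min-max principle, $y_p\le\lambda_{2p}(A_U)$. Let $m$ be the number of indices $i\le p$ with $x_i>y_i$. Then the $p$ smallest of all the numbers $x_i$ and $y_l$ have the sum $\tr\Lambda-\sum_{i\le m}(x_i-y_i)$.

Let $\psibf\in\St$ consist of the lowest eigenfunctions of $A_U$. Then $\|\psibf\|_V\le B$ and $\|\phibf\|_V\le B$. We write $\psibf=\phibf F+\psibf^\perp$ with $\psibf^\perp\in\calH_\phibf$ and a matrix $F$ of spectral norm at most one. The mixed term satisfies $|a_U(\phibf F,\psibf^\perp)|=|\mathfrak g(\psibf^\perp F^T)|\le2\varepsilon_1B$. Applying the Ky Fan principle to the block diagonal part of $a_U$, we obtain
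\begin{equation}\label{eq:kyfan}
\sum_{i\le p}\lambda_i(A_U)=a_U(\psibf,\psibf)\ge\tr\Lambda-\sum_{i\le m}(x_i-y_i)-4\varepsilon_1B.
\end{equation}

If $m=0$, we are done. Otherwise, let $i,l\le m$, and let $\etabf$ have $v_l$ as its $i$th component and zeros elsewhere. Since $w$ is even and nonnegative, we have $\|\phi_iv_l\|_w^2\le(\phi_i^2,v_l^2)_w$. The assumption on $\mathfrak h$ therefore gives
\[
x_i-y_l\le2\,(\phi_i^2,v_l^2)_w+\varepsilon_2(1+y_l).
\]
Furthermore, $\sum_{i\le m}(\phi_i^2,v_l^2)_w\le\int Uv_l^2\le y_l$. Summing over $i\le m$ and averaging over $l\le m$, we find
\[
\sum_{i\le m}(x_i-y_i)\le2y_p+\varepsilon_2\sum_{l\le m}(1+y_l)\le2\lambda_{2p}(A_U)+\varepsilon_2B^2.
\]
Together with \eqref{eq:dual} and \eqref{eq:kyfan}, this proves the claim.
\end{proof}

To exploit negative curvature, we replace the line search of~\cite{AltPS23} by a trust region~\cite{AbsBG07}; see Algorithm~\ref{alg}. If the Hessian is positive and the Newton direction lies in the trust region, then this direction minimizes the model. As for SCF, each step may use a perturbed operator $A+\xi_k$. Here, the errors need not be random.

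\begin{algorithm}[ht]
\caption{Inexact Riemannian Newton method with a trust region}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: initial guess $\phibf_0\in\St$, radius $\tau>0$, error level $\sigma\ge0$
\For{$k=0,1,2,\dots$}
\State Form $m_k=\mathfrak g+\frac12\mathfrak h$ at $\phibf_k$ with $A+\xi_k$ in place of $A$, where $\|\xi_k\|_{L^\infty}\le\sigma$.
\State In the ball $\{\etabf\in\calH_{\phibf_k}:\|\etabf\|_V\le\tau\}$, find $\etabf_k$ with $m_k(\etabf_k)\le\frac12\inf m_k$.
\State Set $\phibf_{k+1}=\calR(\phibf_k,\etabf_k)$.
\EndFor
\State \textbf{Output}: the iterates $\phibf_k\in\St$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial bound]\label{th:newton}
Let Assumption~\ref{ass} hold and let $\vartheta$ be typical. For any $\phibf_0\in\St$, set $B=(N+4\calE(\phibf_0))^{1/2}$ and run Algorithm~\ref{alg} with $\tau=B^{-8}$ and $\sigma\le B^{-13}$. Then some iterate with $k\le B^{22}$ satisfies
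\[
\calE(\phibf_k)\le e(p)+\Theta\le E_{\min}(p)+C_d\,t^{-2/d}.
\]
In particular, $E_{\min}(p)\le e(p)+\Theta$.
\end{theorem}

\begin{proof}
We follow the usual decrease argument, cf.~\cite{BouAC19}, and track the constants. Let $\calE(\phibf)\le\calE(\phibf_0)$, so that $\|\phibf\|_V\le B$. For $\etabf\in\calH_\phibf$ with $\|\etabf\|_V=1$, the curve
\[
s\mapsto\calR(\phibf,s\etabf)=(\phibf+s\etabf)\big(I_p+s^2\out{\etabf}{\etabf}\big)^{-1/2},\qquad0\le s\le1,
\]
and its first three derivatives are bounded by $CB$ in $V$. This follows by diagonalizing the matrix $0\le\out{\etabf}{\etabf}\le I_p$. By \eqref{eq:w} and the embedding $H^1(\R^d)\subset L^4(\R^d)$, the energy is generated by a bilinear and a quadrilinear form on $V$ whose norms are at most $C$. Hence, with $M=CB^4$, all $\etabf\in\calH_\phibf$ with $\|\etabf\|_V\le1$ satisfy
\begin{equation}\label{eq:taylor}
\begin{gathered}
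\big|\calE(\calR(\phibf,\etabf))-\calE(\phibf)-\mathfrak g(\etabf)-\tfrac12\mathfrak h(\etabf)\big|\le M\|\etabf\|_V^3,\\
|\mathfrak h(\etabf)|\le2M\|\etabf\|_V^2.
\end{gathered}
\end{equation}

Set $\varepsilon=\Theta/(4B^2)$. Since $B\ge t^2$ and $\Theta B\ge1$, we have $M\tau\le\varepsilon/8$. On the trust region, $m_k$ differs from the unperturbed model $\mathfrak g+\frac12\mathfrak h$ by at most $\sigma(B\tau+\tau^2)\le\varepsilon\tau^2/8$.

If $\calE(\phibf_k)\le\calE(\phibf_0)$ and $\inf m_k\le-\varepsilon\tau^2$, then \eqref{eq:taylor} shows that step $k$ lowers the energy by at least $(\frac12-\frac18-\frac18)\,\varepsilon\tau^2=\Theta B^{-18}/16$. The energy is nonnegative and initially at most $B^2/4$. Thus, the first index $k$ with $\inf m_k>-\varepsilon\tau^2$ satisfies $k\le4B^{20}/\Theta\le B^{22}$ and $\calE(\phibf_k)\le\calE(\phibf_0)$.

At this iterate, $\mathfrak g+\frac12\mathfrak h\ge-\frac98\varepsilon\tau^2$ on the trust region. Adding this inequality for $\pm\etabf$ with $\|\etabf\|_V=\tau$ gives $\mathfrak h(\etabf)\ge-\frac94\varepsilon\|\etabf\|_V^2$. Combining it with the bound on $\mathfrak h$ in \eqref{eq:taylor} shows that $\mathfrak g$ has norm at most $(M+2\varepsilon)\tau\le\varepsilon/4$. Since $w*\rho(\phibf_k)$ is admissible, Lemmas~\ref{lem:cert} and~\ref{lem:adm}(a) yield
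\[
\calE(\phibf_k)-e(p)\le\tfrac1{10}\Theta+\tfrac12\varepsilon B+\tfrac98\varepsilon B^2\le\Theta.\qedhere
\]
\end{proof}

Finally, we compare the two methods on the same problems and with the same errors.

\begin{corollary}[Exponential separation]\label{cor:sep}
Let Assumption~\ref{ass} hold with $\nu\le(7d\log L)^{-1/c}$, and let $\sigma=L^{-7d}$. With probability at least $1-6L^{-2d/3}$ over the potential, the following holds for all $p\le N$ with at most $N/\sqrt t$ exceptions.
\begin{enumerate}
\item[\rm(a)] From every initial guess with $\calE(\phibf_0)\le L^d/8$, Algorithm~\ref{alg} with the radius of Theorem~\ref{th:newton} reaches the energy $E_{\min}(p)+C_d\,t^{-2/d}$ within $L^{11d}$ steps.
\item[\rm(b)] With probability at least $1-e^{-N/2}$ over the errors, any given inexact SCF method satisfies \eqref{eq:scfres} in all steps $k\le e^{N/2}$. If its inputs lie in $\calD$, then also $\calE(\phibf_k)\ge E_{\min}(p)+Nt^{-3}$ in all these steps.
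\end{enumerate}
\end{corollary}

\begin{proof}
We have $\exp(-\nu^{-c})\le\sigma\le\nu$. In (a), $B^2\le L^d$ and, hence, $\sigma\le B^{-13}$. The claims follow from Lemma~\ref{lem:geom}, Proposition~\ref{prop:exc}, and Theorems~\ref{th:scf} and~\ref{th:newton}, because $E_{\min}(p)-e(p)\le\Theta\le Nt^{-3}$.
\end{proof}

The $p$ lowest sine modes of $\Omega$ have energy at most $CN$ and therefore form a valid initial guess in (a). For the largest density allowed in the corollary, $N$ equals $L^d$ up to a power of $\log L$.

\section{Conclusion}
For convex, short-range energies of Kohn--Sham type in a Bernoulli potential at low density, we have shown that, for most particle numbers, the interaction pins an almost extensive number of eigenvalues at the Fermi level. An eigenvalue solver with small random errors cannot resolve these levels and returns integer charges, which no mixing scheme can correct. A Riemannian Newton method needs no gap to reach the minimal energy up to a size-independent error in polynomially many steps. This proves, for a class of random problems, an advantage of the kind observed numerically in~\cite{AltPS23}. The case of higher densities, nonconvex exchange-correlation terms, and polynomial bounds for arbitrarily small energy errors remain open.

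\end{document}
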